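# HOW TO REINFORCE THE APPROXIMATE LINEAR PROGRAM SO THAT ITS GREEDY POLICY IS NEAR-OPTIMAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate linear program minimizes a weighted $L^1$ error on the cost-to-go, but it is used for its greedy policy. We show that in continuous time no choice of the state relevance weight guarantees a good policy, even with an almost exact basis. We then reinforce the program with linear inequalities expressing that the cost-to-go is Lipschitz and semiconcave. For the reinforced program, a small error $\varepsilon$ implies a near-optimal greedy policy, and the weight can be fixed in advance. With the initial distribution as weight, the loss is $O(1/\log(1/\varepsilon))$, with a constant polynomial in the dimension. It is $O(\varepsilon^{1/4})$ for fully actuated deterministic systems with quadratic control cost. With a uniform weight, the loss is $O(\sqrt\varepsilon)$, and this exponent is optimal. The optimal cost-to-go need not be differentiable, and the noise may be degenerate or absent.

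## 1. Introduction

De Farias and Van Roy [1] bound the error of the approximate linear program (ALP) under its state relevance weight $c$. They bound the loss of the greedy policy by the error under that policy's occupation measure. Le Tallec and Weber [2] asked how to choose $c$ so that the two bounds combine. They studied weights that reproduce their own occupation measure, and they suggested reinforcing the program with constraints that tie the policy to $c$. Later work [3, 4, 5] develops iterative choices of the weight. The loss bound of [1] carries a factor $1/(1-\alpha)$, where $\alpha$ is the discount per step, so it diverges as the time step tends to zero.

In continuous time, the ALP is the basis of the sum-of-squares approach to optimal control [6]. Its lower bounds converge [7, 9], but guarantees for its greedy policy have been missing, as noted in [8], where convergent controllers are obtained from a different program on densities. Jones and Peet [9] prove convergence in $L^1$ and bound the loss by the error in $W^{1,\infty}$. The latter error cannot tend to zero when the optimal cost-to-go has a kink. Gaitsgory and Manic [10] prove near-optimality for periodic problems under additional hypotheses, including uniqueness of the optimal occupation measure. Kunisch and Vásquez-Varas handle nonsmooth costs-to-go, either by smoothing the exact function [11] or by minimizing the closed-loop cost, which is not a convex problem [12].

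In this paper, we show that a reinforcement closes this gap. Our constraints differ from those of [2] and do not depend on $c$. We know of no earlier guarantee for the greedy policy in terms of the $L^1$ error alone that covers nonsmooth costs-to-go and degenerate noise.

Section 2 recalls the ALP. In Section 3, we show that tuning $c$ is not enough, define the reinforced program and state the main theorem. Section 4 treats the initial distribution as weight, and Section 5 the uniform weight. The appendix gives a convergence rate for trigonometric bases.

### 1.1. Controlled diffusion framework.

The state space is the torus $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$, with uniform probability measure $dx$. We regard functions as periodic and lift trajectories to $\mathbb R^n$. Vectors and derivatives carry Euclidean and operator norms. The dynamics and the cost to be minimized are
$$dX_t=f(X_t,u_t)\,dt+\sigma\,dW_t,\qquad \mathbb E\Big[\int_0^Tg(X_t,u_t)\,dt+G(X_T)\Big].$$
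The matrix $\sigma$ is constant and may be singular or zero. We write $a=\sigma\sigma^\top$. Controls take values in a compact metric space $U$ and are progressively measurable for some filtration in which $W$ is a Brownian motion. The optimal cost-to-go is $J^*(t,x)$. A function $\phi$ is *$\Lambda$-semiconcave* if $\phi(x)-\Lambda|x|^2/2$ is concave.

**Assumption 1.1.** *The functions $f,g$ are continuous, and for some $A\ge1$:*

1. *$f(\cdot,u)$ and $g(\cdot,u)$ are $C^2$ and are bounded by $A$, together with their first two derivatives;*
2. *$G$ is $A$-Lipschitz and $A$-semiconcave;*
3. *$H(x,p):=\min_u\{g(x,u)+p\cdot f(x,u)\}$ has a Borel minimizer $\hat u(x,p)$, and $b(x,p):=f(x,\hat u(x,p))$ satisfies*
$$|b(x,p)-b(y,q)|\le A\big((1+|p|)|x-y|+|p-q|\big).$$

The third condition holds when $U$ is convex, $f$ is affine in $u$, and $g=g_0(x)+g_1(u)$ with $g_1$ strongly convex. It also holds for finitely many randomized actions with an entropy penalty. In that case $\hat u$ is the analogue of the $\delta$-greedy rule of [2].

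**Assumption 1.2.** *The initial distribution has a density $\nu$, and for some $K\ge0$,*
$$\int\sup_{|h|\le\rho}\nu(x+h)\,dx\le e^{K\rho}\qquad\forall\rho>0.$$

Examples are the uniform distribution ($K=0$), densities whose logarithm is $K$-Lipschitz, and the uniform distribution on a ball of radius $R$ ($K=n/R$). The assumption implies that $\nu$ is bounded and that
$$\int|\nu(x+h)-\nu(x)|\,dx\le2\min\{1,e^{K|h|}-1\}\le4K|h|.\tag{1.1}$$

## 2. The linear programming approach in continuous time

For $J\in C^{1,2}([0,T]\times\mathbb T^n)$, define the slack
$$s_J(t,x,u):=\partial_tJ+g(x,u)+f(x,u)\cdot\nabla J+\tfrac12\operatorname{tr}(a\nabla^2J).$$
Under any control, Itô's formula gives
$$dJ(t,X_t)=\big(s_J(t,X_t,u_t)-g(X_t,u_t)\big)dt+dm_t,\tag{2.1}$$
where $m$ is a continuous martingale. The expected cost of the control is therefore
$$\mathbb E\,J(0,X_0)+\mathbb E\Big[\int_0^Ts_J(t,X_t,u_t)\,dt+G(X_T)-J(T,X_T)\Big].\tag{2.2}$$
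Let $\mathcal K$ be the set of $J$ with $s_J\ge0$ and $J(T,\cdot)\le G$. Applying (2.2) from any initial time and state shows that $J\le J^*$ for all $J\in\mathcal K$.

A *state relevance weight* is a nonzero finite measure $c\geq 0$ on $[0,T]\times\mathbb T^n$, and $\|F\|_{1,c}:=\int|F|\,dc$. Given basis functions $\Phi=(\phi_1,\dots,\phi_m)$ of class $C^{1,2}$, the approximate linear program is
$$(ALP):\qquad\max_{r\in\mathbb R^m}\int\Phi r\,dc\quad\text{subject to}\quad\Phi r\in\mathcal K.$$
It minimizes $\|J^*-\Phi r\|_{1,c}$ over its feasible set.

The greedy policy of $J$ is $u_J(t,x):=\hat u(x,\nabla J(t,x))$. Its trajectory is the unique solution of
$$dY_t=b(Y_t,\nabla J(t,Y_t))\,dt+\sigma\,dW_t.\tag{2.3}$$
We denote its cost-to-go by $J_{u_J}$ and its loss by
$$\mathcal L(J):=\int\big(J_{u_J}(0,x)-J^*(0,x)\big)\nu(x)\,dx.$$
Two trajectories with the same initial state and noise stay within $2AT$ of each other. Their realized costs thus differ by at most $2AT(1+A)$, and this number also bounds $\mathcal L(J)$.

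## 3. Reinforcing the program

### 3.1. The choice of c is not enough.

We will twice use the following problem on the circle, for a given function $S$:
$$\sigma=0,\quad U=[-2,2],\quad f=u,\quad g=\tfrac12u^2+\tfrac12S'(x)^2,\quad G=S,\quad T=4,\quad\nu=1.\tag{3.1}$$
Suppose that $|S'|\le2$. Along any trajectory $g\ge-\frac d{dt}S(X_t)$, with equality for $u=-S'$. Hence $J^*(t,x)=S(x)$. A time-independent $J$ belongs to $\mathcal K$ if and only if $|J'|\le|S'|$ and $J\le S$.

**Proposition 3.1.** *Take $S(x)=1-\cos x$ in (3.1). For each $\eta\in(0,1]$, there are three smooth basis functions and a function $J$ in their span with the following properties.*

1. *$J$ solves (ALP) for every weight $c$. It is the only solution unless $c$ is concentrated on $\{x=0\}$.*
2. *$\|J^*-J\|_\infty\le\eta/10$, but $\mathcal L(J)\ge1/6$.*

*Proof.* Let $\psi$ be smooth and supported in $[1-\eta/20,1+\eta/20]$, with $0\le\psi\le1$ and $\psi(1)=1$. For $y\in[0,2]$, put
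$$w(y)=\int_0^y\psi,\qquad F_1(y)=y-w(y),\qquad F_2(y)=y-\eta y^2/4.$$
The basis is $1,F_1(S),F_2(S)$, and $J=F_1(S)$. This function is feasible, and $0\le J^*-J\le\eta/10$.

Let $F=r_0+r_1F_1+r_2F_2$ be such that $F(S)$ is feasible. Then $r_0\le0$, and the numbers $a_1=1-F'(0)=1-r_1-r_2$ and $a_2=1-F'(2)=a_1+\eta r_2$ are nonnegative. With $Q=(F_1-F_2)/\eta$,
$$F_1-F=-r_0+a_1(F_1-Q)+a_2Q.$$
On $(0,2]$ we have $Q=y^2/4-w/\eta>0$, because $w=0$ for $y\le0.95$ and $w/\eta\le0.1$ everywhere. Also $F_1-Q=y-y^2/4+(1/\eta-1)w>0$ on $(0,2]$. So $J$ dominates every other feasible function, strictly at each $x\ne0$. This proves the first claim.

The greedy dynamics $\dot x=-(1-\psi(S))\sin x$ has an equilibrium at $\pi/2$. A trajectory starting in $[\pi/2,2\pi/3]$ stays there. It pays at least $4\cdot\frac38+1=\frac52$, whereas $J^*\le\frac32$. This interval and its mirror image have total probability $1/6$. □

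In particular, a weight equal to the occupation measure of its own greedy policy fails in this example.

### 3.2. Reinforced approximate linear program.

From now on, $C$ denotes a constant that depends only on $A$, $T$ and the parameter $\Lambda$ introduced below. It may change from line to line.

Given a control process $u$ with trajectory $X$, let $X^h$ start from $X_0+h$ and use the same control process and the same noise. Let $\Psi$ solve $\dot\Psi_t=D_xf(X_t,u_t)\Psi_t$ with $\Psi_0=I$. The noise cancels in $X^h-X$, so Gronwall's inequality gives, on every path,
$$\|\Psi_t\|,\ \|\Psi_t^{-1}\|\le e^{AT},\qquad|X^h_t-X_t|\le e^{AT}|h|,\qquad|X_t^h-X_t-\Psi_th|\le C|h|^2.\tag{3.2}$$
The next lemma is classical [15].

**Lemma 3.2.** *There is $\Lambda_0$, depending only on $A$ and $T$, such that $J^*(t,\cdot)$ is $\Lambda_0$-Lipschitz and $\Lambda_0$-semiconcave for all $t$.*

*Proof.* By (3.2), $|X^h_t+X_t^{-h}-2X_t|\le C|h|^2$. Together with Assumption 1.1, this shows that the cost of each control process is Lipschitz and semiconcave in the initial state, with uniform constants. Both properties pass to the infimum. □

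It is therefore natural to require the same of the approximation. Fix $\Lambda\ge1$, and let $\mathcal K_\Lambda$ be the set of $J\in\mathcal K$ such that
$$e\cdot\nabla J(t,x)\le\Lambda,\qquad e^\top\nabla^2J(t,x)\,e\le\Lambda\qquad\forall(t,x),\ \forall|e|=1.\tag{3.3}$$
These constraints are linear in $J$. They put no lower bound on the Hessian, so kinks of $J^*$ can still be approximated. The reinforced program is
$$(RALP):\qquad\max_{r\in\mathbb R^m}\int\Phi r\,dc\quad\text{subject to}\quad\Phi r\in\mathcal K_\Lambda.$$

### 3.3. Two performance bounds.

We consider two weights, both known before the program is solved:
$$c_\nu:=\delta_0\otimes\nu(x)\,dx,\qquad c_{\rm unif}:=(\delta_0+dt)\otimes dx.$$
Here $\delta_0$ is the unit mass at time $0$.

**Theorem 3.3.** *Under Assumptions 1.1 and 1.2, every $J\in\mathcal K_\Lambda$ satisfies*
$$\mathcal L(J)\le\frac{C\,n^2(1+K)}{\log\big(2+1/\|J^*-J\|_{1,c_\nu}\big)},\tag{3.4}$$
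$$\mathcal L(J)\le e^{Cn}\,\|\nu\|_\infty\sqrt{\|J^*-J\|_{1,c_{\rm unif}}}.\tag{3.5}$$
*The right side of (3.4) is read as zero when the error is zero. In particular, if $J$ solves (RALP) with $c=c_\nu$ or $c=c_{\rm unif}$, the corresponding bound holds with the error*
$$\min_{r:\ \Phi r\in\mathcal K_\Lambda}\|J^*-\Phi r\|_{1,c}.$$

The error in (3.4) is simply the difference between the optimal expected cost and the lower bound that $J$ certifies. Thus, for the reinforced program, a tight bound implies a good policy. No accuracy is assumed at later times, or on the states that the greedy policy visits.

Both bounds are uniform in $\sigma$. Since they hold at every feasible point, they also apply to inexact solutions and to sum-of-squares restrictions of (RALP).

In Proposition 3.1, the function $F_2(S)$ belongs to $\mathcal K_1$ and is within $\eta$ of $J^*$. With that same basis, (RALP) with the uniform weight has loss $O(\sqrt\eta)$, while (ALP) has loss at least $1/6$.

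## 4. The initial distribution as state relevance weight

We compare the greedy trajectory with a near-optimal one. Gronwall's inequality does not suffice, because the Lipschitz constant of $u_J$ is unbounded on $\mathcal K_\Lambda$. We show instead that $\nabla J$ is unlikely to vary fast around the near-optimal trajectory at any given scale. To separate, the two trajectories must then cross many scales, and they do not have time to do so.

Counting scales is in the spirit of the logarithmic estimates of Crippa and De Lellis [13] for Sobolev vector fields. Our fields have no uniform $W^{1,p}$ bound with $p>1$, and the Bellman inequality will take its place.

### 4.1. Two estimates along a near-optimal trajectory.

Fix $J\in\mathcal K_\Lambda$ and $\varepsilon>\|J^*-J\|_{1,c_\nu}$. Choose a control $u$, with trajectory $X$ and $X_0\sim\nu$, whose expected cost is at most $\mathbb E\,J(0,X_0)+\varepsilon$. By (2.2),
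$$\mathbb E\int_0^Ts_J(t,X_t,u_t)\,dt\le\varepsilon.\tag{4.1}$$

First, the greedy drift is nearly correct on this trajectory.

**Lemma 4.1.** *Let $\xi_t:=|f(X_t,u_t)-b(X_t,\nabla J(t,X_t))|$. Then $\mathbb E\int_0^T\xi_t^2\,dt\le2A\varepsilon$.*

*Proof.* The function $H(x,\cdot)$ is concave, and $b(x,\cdot)$ is an $A$-Lipschitz selection of its supergradients. Hence $b=\nabla_pH$, and for all $p,q,u$,
$$g(x,u)+q\cdot f(x,u)\ge H(x,q)\ge H(x,p)+b(x,p)\cdot(q-p)-\tfrac A2|q-p|^2.$$
Choosing $q=p-(f(x,u)-b(x,p))/A$ gives
$$g(x,u)+p\cdot f(x,u)-H(x,p)\ge|f(x,u)-b(x,p)|^2/(2A).$$
For $p=\nabla J(t,x)$, the left side equals $s_J(t,x,u)-\min_vs_J(t,x,v)$, which is at most $s_J(t,x,u)$. Now use (4.1). □

The second estimate is the main step. For $\rho>0$, define
$$M(\rho):=1+\frac1\rho\sup_{t\le T}\ \sup_{|z|\le\rho}|\nabla J(t,X_t+z)-\nabla J(t,X_t)|.$$

**Lemma 4.2.** *For all $\rho\ge\sqrt\varepsilon$ and $\lambda>0$,*
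$$\mathbb P(M(\rho)\ge\lambda)\le Cn^2(1+K)/\lambda.$$

*Proof.* For $h\in\mathbb R^n$, put
$$\Delta_t(h):=2J(t,X_t)-J(t,X_t^h)-J(t,X_t^{-h}).$$
Apply (2.1) to the three trajectories. The slacks along $X^{\pm h}$ are nonnegative and enter with a minus sign. By (3.2),
$$g(X^h_t,u_t)+g(X_t^{-h},u_t)-2g(X_t,u_t)\le C|h|^2.$$
Therefore
$$\Delta_t(h)\le\Delta_0(h)+2\int_0^ts_J(t',X_{t'},u_{t'})\,dt'+C|h|^2+m_t(h),\tag{4.2}$$
where $m(h)$ is a continuous martingale starting at zero. By a change of variables and (1.1),
$$\mathbb E\,\Delta_0(h)=\int\big(J(0,x+h)-J(0,x)\big)\big(\nu(x+h)-\nu(x)\big)dx\le4\Lambda K|h|^2.\tag{4.3}$$

By (3.3), the function
$$\beta_t(z):=J(t,X_t)+\nabla J(t,X_t)\cdot z+\tfrac\Lambda2|z|^2-J(t,X_t+z)$$
is convex and nonnegative. By (3.2) and the gradient bound,
$$\beta_t(\Psi_th)+\beta_t(-\Psi_th)\le\Delta_t(h)+C|h|^2.$$
Let $h_i=2\sqrt n\,e^{AT}\rho\,e_i$, where $e_1,\dots,e_n$ is the canonical basis. Summing (4.2) over these vectors gives
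$$0\le\sum_{i=1}^n\big(\beta_t(\Psi_th_i)+\beta_t(-\Psi_th_i)\big)\le V_t,$$
where
$$V_t:=\sum_{i=1}^n\big(\Delta_0(h_i)+C|h_i|^2+m_t(h_i)\big)+2n\int_0^ts_J(t',X_{t'},u_{t'})\,dt'.$$
Thus $V$ is a nonnegative continuous submartingale. By (4.1), (4.3) and $\varepsilon\le\rho^2$,
$$\mathbb E\,V_T\le Cn^2(1+K)\rho^2.$$

The convex hull of the points $\pm\Psi_th_i$ contains the ball $|z|\le2\rho$. So $0\le\beta_t\le V_t$ on that ball, and convexity gives $|\nabla\beta_t(z)|\le V_t/\rho$ for $|z|\le\rho$. Since
$$\nabla\beta_t(z)=\nabla J(t,X_t)-\nabla J(t,X_t+z)+\Lambda z,$$
we obtain $M(\rho)\le\sup_t(1+\Lambda+V_t/\rho^2)$. Doob's maximal inequality concludes the proof. □

### 4.2. Proof of the bound (3.4).

Let $N=\lfloor\frac16\log_2(1/\varepsilon)\rfloor$. Since the loss is bounded, we may assume $N\ge1$. Set $\rho_k=2^k\varepsilon^{1/3}$ for $0\le k\le N$, so that $\sqrt\varepsilon\le\rho_k\le2^{-N}$. Put $\ell=A(1+\Lambda)$.

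Let $Y$ solve (2.3) with the same initial state and noise as $X$, and let $Z=Y-X$. Then $Z$ is absolutely continuous, $Z_0=0$, and
$$|\dot Z_t|\le\ell\,M(\rho)\,\rho+\xi_t\qquad\text{for almost every $t$ with }|Z_t|\le\rho.\tag{4.4}$$

Call an index $k\in\{1,\dots,N\}$ *slow* if $M(\rho_k)<N/(8\ell T)$. Let $\mathcal E$ be the event that the following three conditions hold:

1. $\int_0^T\xi_t\,dt\le\rho_0/2$;
2. more than $N/2$ indices are slow;
3. the index $N$ is slow.

By Lemma 4.1, the first condition fails with probability at most $8AT\varepsilon^{1/3}$. By Lemma 4.2, each index fails to be slow with probability at most $Cn^2(1+K)/N$. Markov's inequality, applied to the number of such indices, bounds the failure probability of the second condition by twice this quantity. No independence between indices is needed. Hence
$$\mathbb P(\mathcal E^c)\le Cn^2(1+K)/N.\tag{4.5}$$

We claim that on $\mathcal E$ we have $|Z_t|<\rho_N$ for all $t\le T$. Suppose not, and let $t_k\le T$ be the first time at which $|Z_t|=\rho_k$. For $k\ge1$, (4.4) gives
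$$\rho_k/2\le\ell M(\rho_k)\rho_k\,(t_k-t_{k-1})+\rho_0/2.$$
Since $\rho_0/2\le\rho_k/4$, it follows that $t_k-t_{k-1}\ge1/(4\ell M(\rho_k))$. This exceeds $2T/N$ for each slow index. Summing over the slow indices gives $t_N>T$, a contradiction.

The claim and the third condition show that, on $\mathcal E$,
$$|Y_t-X_t|+|\nabla J(t,Y_t)-\nabla J(t,X_t)|\le CN2^{-N}\qquad\forall t\le T.\tag{4.6}$$

It remains to compare costs. The greedy running cost
$$\hat g(x,p):=g(x,\hat u(x,p))=H(x,p)-p\cdot b(x,p)$$
is $C$-Lipschitz on $\{|p|\le\Lambda\}$. By the definition of $H$,
$$\hat g(X_t,\nabla J(t,X_t))\le g(X_t,u_t)+\Lambda\xi_t.$$
On $\mathcal E$, (4.6) therefore shows that the realized cost of $Y$ exceeds that of $X$ by at most $CN2^{-N}+\Lambda\rho_0$. Off $\mathcal E$, the excess is at most $C$. The expected cost of $X$ is at most $\mathbb E\,J^*(0,X_0)+\varepsilon$. With (4.5), we obtain
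$$\mathcal L(J)\le Cn^2(1+K)/N.$$
Letting $\varepsilon$ decrease to $\|J^*-J\|_{1,c_\nu}$ proves (3.4). □

### 4.3. A power rate in every dimension.

In this subsection only, we take
$$\sigma=0,\qquad U=\mathbb R^n,\qquad f=f_0(x)+u,\qquad g=g_0(x)+\tfrac12|u|^2,\tag{4.7}$$
where $f_0,g_0,G$ satisfy the first two conditions of Assumption 1.1. The greedy policy is $u_J=-\nabla J$.

**Theorem 4.3.** *For the problem (4.7), under Assumption 1.2, every $J\in\mathcal K_\Lambda$ satisfies*
$$\mathcal L(J)\le C\,(n+K)^{3/4}\,\|J^*-J\|_{1,c_\nu}^{1/4}.$$

For $M\ge1$, let $\Omega_M$ be the set of $x$ such that
$$J(0,x+z)\ge J(0,x)+\nabla J(0,x)\cdot z-\tfrac M2|z|^2\qquad\forall z\in\mathbb R^n.$$

**Lemma 4.4.** *The loss $(J_{u_J}-J^*)(0,x)$ is at most $C$ for every $x$. If $x\in\Omega_M$, it is at most $CM^3D$, where $D:=(J^*-J)(0,x)$.*

*Proof.* Let $X$ be an optimal trajectory from $x$, which exists by Tonelli's theorem. By semiconcavity, there is $q$ with $|q|\le A$ and
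$$G(X_T+z)\le G(X_T)+q\cdot z+\tfrac A2|z|^2\qquad\forall z.\tag{4.8}$$
The trajectory remains optimal when $G$ is replaced by this smooth majorant. By Pontryagin's principle, its control is $-p_t$, where
$$\dot p=-\nabla g_0(X)-Df_0(X)^\top p,\qquad p_T=q.$$
Thus $|p_t|\le C$. The greedy control is also bounded, which proves the first claim.

Write $I_{t_1,t_2}$ for the running cost of a path on $[t_1,t_2]$. A perturbed path $X+z$ uses the control $-p+v$, with $v=\dot z-f_0(X+z)+f_0(X)$. By Taylor's formula, its running cost rate exceeds that of $X$ by at most $-\frac d{dt}(p\cdot z)+\frac12|v|^2+C|z|^2$. Hence
$$I_{t_1,t_2}(X+z)\le I_{t_1,t_2}(X)-\big[p\cdot z\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\Big(\tfrac12|\dot z|^2+C|z||\dot z|+C|z|^2\Big)dt.\tag{4.9}$$

We use this inequality three times. First, take $z$ constant on $[t,T]$. With (4.8), this gives
$$J(t,X_t+z)\le J^*(t,X_t+z)\le J^*(t,X_t)+p_t\cdot z+C_1|z|^2,$$
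where we may take $C_1\ge\Lambda/2$. So the function
$$\beta_t(z):=J^*(t,X_t)+p_t\cdot z+C_1|z|^2-J(t,X_t+z)$$
is nonnegative and convex. Put $\theta=1/(2M+4C_1)$. Since $x\in\Omega_M$,
$$\beta_0(z)\le\beta_0(z)+\beta_0(-z)\le2D+|z|^2/(2\theta).$$

Second, take $z_{t'}=\frac{t'+\theta}{t+\theta}z$ on $[0,t]$. Feasibility of $J$ and optimality of $X$ give
$$J(0,x+z_0)\le I_{0,t}(X+z_\cdot)+J(t,X_t+z),\qquad J^*(0,x)=I_{0,t}(X)+J^*(t,X_t).$$
Combining these with (4.9),
$$\beta_t(z)\le\beta_0(z_0)+\frac{t|z|^2}{2(t+\theta)^2}+C|z|^2\le2D+\frac{\kappa_t}2|z|^2,\qquad\kappa_t:=\frac1{t+\theta}+C.$$
Let $w=\nabla\beta_t(z)$. Convexity and nonnegativity give $\beta_t(w/\kappa_t)\ge w\cdot(w/\kappa_t-z)$. Comparing with the upper bound, $|w|^2\le4\kappa_tD+2\kappa_t|w||z|$, and so
$$|\nabla\beta_t(z)|\le2\kappa_t|z|+2\sqrt{\kappa_tD}.$$

Let $Y$ be the greedy trajectory from $x$ and $Z=Y-X$. Then $\dot Z=f_0(Y)-f_0(X)+\nabla\beta_t(Z)-2C_1Z$, whence
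$$|\dot Z_t|\le\Big(\frac2{t+\theta}+C\Big)|Z_t|+C\sqrt{\frac D{t+\theta}}.$$
Gronwall's inequality yields $|Z_t|\le C(t+\theta)^2\theta^{-3/2}\sqrt D$. Consequently $|Z_t|+|\dot Z_t|\le C\theta^{-3/2}\sqrt D$.

Third, apply (4.9) on $[0,T]$ with $z=Z$, and add (4.8). The linear terms cancel, and the loss is at most $C\theta^{-3}D\le CM^3D$. □

The next lemma is the standard sliding paraboloid estimate (see [16]), adapted to the density $\nu$.

**Lemma 4.5.** *$\nu(\Omega_M^c)\le\Lambda(n+2K)/M$.*

*Proof.* We may assume $M\ge K\Lambda$. Let $\Theta(x)=x+\nabla J(0,x)/M$. For each $y$, a minimizer $x$ of $J(0,\cdot)+\frac M2|\cdot-y|^2$ lies in $\Omega_M$ and satisfies $\Theta(x)=y$. So $\Theta$ maps $\Omega_M$ onto $\mathbb T^n$. On $\Omega_M$ we have $0\preceq D\Theta\preceq(1+\Lambda/M)I$ and $|\Theta(x)-x|\le\Lambda/M$. The area formula and Assumption 1.2 give
$$1\le e^{n\Lambda/M}\int_{\Omega_M}\nu(\Theta(x))\,dx\le e^{n\Lambda/M}\big(\nu(\Omega_M)+e^{K\Lambda/M}-1\big).$$
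Hence $\nu(\Omega_M^c)\le e^{K\Lambda/M}-e^{-n\Lambda/M}\le\Lambda(n+2K)/M$. □

*Proof of Theorem 4.3.* Let $\varepsilon=\|J^*-J\|_{1,c_\nu}$. The two lemmas give
$$\mathcal L(J)\le C\big(M^3\varepsilon+(n+K)/M\big)\qquad\forall M\ge1.$$
Take $M=((n+K)/\varepsilon)^{1/4}$, or let $M\to\infty$ if $\varepsilon=0$. If this value of $M$ is less than one, the bound $\mathcal L(J)\le C$ suffices. □

## 5. The uniform state relevance weight

We return to Assumption 1.1. Jacobian estimates along closed-loop flows are used in [11], and $L^1$ stability of semiconcave approximations is studied in [14]. We combine these ideas with the Bellman inequality.

### 5.1. Domination of the occupation measure.

The criterion of [2] asks that a multiple of $c$ dominate the occupation measure of the greedy policy. After reinforcement, this holds for the uniform weight at all feasible points, with the same multiple.

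**Proposition 5.1.** *Let $J\in\mathcal K_\Lambda$, $Y_0\sim\nu$ and $\ell=A(1+\Lambda)$. Then $Y_t$ has a density bounded by $e^{2n\ell t}\|\nu\|_\infty$.*

*Proof.* Mollify $H$ in $(x,p)$ at a scale less than one. Call the result $\tilde H$, and put $\tilde b=\nabla_p\tilde H$. Then $-AI\preceq\nabla_p^2\tilde H\preceq0$, and $\|D_x\tilde b\|\le A(2+\Lambda)$ for $|p|\le\Lambda$. Since $\nabla^2J\preceq\Lambda I$,
$$\operatorname{div}\big[\tilde b(x,\nabla J)\big]=\operatorname{tr}D_x\tilde b+\operatorname{tr}\big(\nabla^2_p\tilde H\,\nabla^2J\big)\ge-nA(2+\Lambda)-nA\Lambda=-2n\ell.$$
For each noise path, the flow with drift $\tilde b(x,\nabla J)$ is a diffeomorphism of $\mathbb T^n$. By Liouville's formula, its Jacobian determinant is at least $e^{-2n\ell t}$. This proves the bound for the mollified drift.

As the scale tends to zero, this drift converges uniformly to the Lipschitz drift of (2.3). The trajectories converge, and the bound passes to the limit. □

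### 5.2. Proof of the bound (3.5).

For $\tau>0$, let $J^\tau$ be the optimal cost-to-go when an independent noise $\sqrt\tau\,dW'$ is added to the dynamics. Lemma 3.2 applies to $J^\tau$. Using the same control in both problems gives $\|J^\tau-J^*\|_\infty\le C\sqrt{n\tau}$.

We use the classical regularity of uniformly parabolic Bellman equations: $J^\tau$ is continuous, is $C^{1,2}$ for $t<T$, and solves
$$\partial_tJ^\tau+H(x,\nabla J^\tau)+\tfrac12\operatorname{tr}\big((a+\tau I)\nabla^2J^\tau\big)=0,\qquad J^\tau(T,\cdot)=G.\tag{5.1}$$
See [15, Chapter IV]. The case of a Lipschitz $G$ follows by smoothing $G$ and using interior Schauder estimates.

Let $R=\min_us_J\ge0$, which is the slack of the greedy action. By (2.2), the inequality $J\le J^*$ and Proposition 5.1,
$$\mathcal L(J)\le e^{2n\ell T}\|\nu\|_\infty\,\mathcal I,\qquad\mathcal I:=\iint R\,dx\,dt+\int\big(G-J(T,\cdot)\big)dx.$$
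Put $D=J^\tau-J$. Integrate (5.1) and subtract it from $\mathcal I$. The second-order terms integrate to zero on the torus, so
$$\mathcal I=\int D(0,x)\,dx+\iint\big(H(x,\nabla J)-H(x,\nabla J^\tau)\big)\,dx\,dt\le\int D(0,x)\,dx+A\iint|\nabla D|\,dx\,dt.$$

If $\phi$ is periodic and $\partial_{ii}\phi\le\Lambda$, then $\int|\partial_{ii}\phi|\,dx=2\int(\partial_{ii}\phi)^+dx\le2\Lambda$. Hence $\int|\partial_{ii}D|\,dx\le2(\Lambda+\Lambda_0)$ for $t<T$. For any $h>0$, Taylor's formula then gives
$$\int|\partial_iD|\,dx\le\frac2h\int|D|\,dx+h(\Lambda+\Lambda_0).$$
Sum over $i$, integrate in time and let $\tau\to0$. With $\varepsilon=\|J^*-J\|_{1,c_{\rm unif}}$, we obtain
$$\mathcal I\le\varepsilon+Cn(\varepsilon/h+h).$$
Minimizing over $h$ proves (3.5) for $\varepsilon\le1$. For $\varepsilon>1$, it follows from $\mathcal L(J)\le C$. □

### 5.3. The square root cannot be improved.

**Proposition 5.2.** *There is a fixed problem satisfying Assumptions 1.1 and 1.2, and there are functions $J_\eta\in\mathcal K_2$ for $0<\eta\le1$, such that*
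$$\|J^*-J_\eta\|_{1,c_{\rm unif}}=O(\eta^2),\qquad\mathcal L(J_\eta)\ge2\eta/\pi.$$
*Each $J_\eta$ solves (RALP) with $\Lambda=2$ for the basis consisting of $J_\eta$ alone.*

*Proof.* Take $S=4-4|\cos(x/2)|$ in (3.1). This function is Lipschitz and semiconcave, with a kink at $\pi$. The state cost $\frac12S'^2=1-\cos x$ extends smoothly across $\pi$. We still have $J^*=S$, using a one-sided derivative at $\pi$.

Let $\chi$ be smooth, concave and nondecreasing, with $\chi(y)=y$ for $y\le4-2\eta$ and $\chi$ constant for $y\ge4-\eta$. Then $J_\eta=\chi(S)$ is smooth. It satisfies $J_\eta\le S$, $|J_\eta'|\le|S'|\le2$ and $J_\eta''\le1$, so it belongs to $\mathcal K_2$. The error $S-J_\eta$ is at most $2\eta$ and vanishes outside an interval of length $O(\eta)$.

On $|x-\pi|\le\eta/2$, the function $J_\eta$ is constant. The greedy policy stays at its initial state there and loses $4(1-\cos x)\ge4$. This interval has probability $\eta/(2\pi)$.

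Finally, $J_\eta\ge0$, and $rJ_\eta$ is feasible only if $|r|\le1$. □

The same example shows that some regularity of $\nu$ is necessary. From the single initial state $\pi$, the error is at most $2\eta$ and the loss is $8$.

## 6. Conclusion

In continuous time, the state relevance weight alone cannot make the approximation error control the performance of the greedy policy. The linear constraints (3.3) achieve this, and they remove the circular dependence between the weight and the policy. The initial distribution is then always a valid weight, and the uniform weight gives the best possible exponent for its norm.

Our results assume a finite horizon, additive noise and a Lipschitz greedy drift $b$, and the constants grow quickly with $T$. Like (ALP), the reinforced program has infinitely many constraints, and we have not studied the cost of solving it. We do not know whether the logarithm in (3.4) or the exponent $1/4$ in Theorem 4.3 is optimal.

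## 7. Appendix

### 7.1. Convergence for trigonometric bases.

We check that the reinforcement leaves enough room to approximate $J^*$. Let $\mathcal V_d$ be spanned by the function $t$ and by the trigonometric polynomials of degree at most $d$ in each $x_i$ and at most $d^2$ in $\pi t/T$. In this appendix, $O(\cdot)$ may depend on all the data, but not on $d$.

**Proposition 7.1.** *Under Assumptions 1.1 and 1.2, let $\Lambda\ge\Lambda_0$. Then some $J\in\mathcal V_d\cap\mathcal K_\Lambda$ satisfies $\|J^*-J\|_\infty=O(1/d)$. Consequently, if (RALP) over $\mathcal V_d$ is solved to accuracy $O(1/d)$, the greedy policy has loss $O(d^{-1/2})$ for $c=c_{\rm unif}$ and $O(1/\log d)$ for $c=c_\nu$.*

*Proof.* We use two classical facts [17]. The Jackson kernel of degree at most $d$ is a nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/d)$. Bernstein's inequality states that $\|P'\|_\infty\le d\|P\|_\infty$ for a trigonometric polynomial $P$ of degree at most $d$.

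Take $\tau=d^{-2}$. By (5.1) and semiconcavity, $s_{J^\tau}\ge-\tau n\Lambda_0/2$ for $t<T$. Let $J_1$ be the convolution of $J^\tau$ in $x$ with a product of Jackson kernels of degree at most $d$. Then $J_1$ satisfies (3.3) and is within $O(1/d)$ of $J^*$. Since $f,g$ are Lipschitz and $\nabla J^\tau$ is bounded, $s_{J_1}\ge-O(1/d)$. Bernstein's inequality gives $\|\nabla^2J_1\|=O(d)$, and convolving (5.1) then gives $|\partial_tJ_1|=O(d)$.

Extend $J_1$ to $[T,2T]$ by
$$J_1(t,x)=J_1(2T-t,x)+B(t-T),$$
where $B=O(d)$ is large enough that the slack is nonnegative there. The function $J_1-Bt/2$ takes the same values at $t=0$ and $t=2T$. It therefore extends to a $2T$-periodic function that is $O(d)$-Lipschitz in $t$.

Convolve this function in $t$ with a Jackson kernel of degree at most $d^2$, and add back $Bt/2$. The result $J_2$ lies in $\mathcal V_d$ and is within $O(1/d)$ of $J_1$. The data do not depend on time, so this averaging preserves both (3.3) and the lower bound on the slack.

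Finally, put $J=J_2-B'(1+T-t)/d$. For a sufficiently large constant $B'$, we have $s_J\ge0$ and $J(T,\cdot)\le G$, so $J\in\mathcal K_\Lambda$. The bounds on the loss follow from Theorem 3.3. □
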